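# The cost of triangulating without cheirality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a projective frame one does not know which side of a camera is the front. The $L_\infty$ triangulation cost then has a separate minimum in each of about $n^3/6$ regions. We determine how much of this search can be avoided.

For well-conditioned cameras, the answer depends on a bound $\rho\ge1$ on the optimal cost, measured in focal lengths. Both the $L_\infty$ and the $L_2$ cost can be minimized to within a factor $1+\varepsilon$ and a small additive term in time $n\min(n,\rho)^2$, times a polynomial in $1/\varepsilon$ and the bit length. Under the Strong Exponential Time Hypothesis (SETH), the exponent is optimal for $\rho=n^\beta$ and every rational $0<\beta\le1$. In particular, the general problem needs essentially cubic time.

Even when all the images can be fitted to a small fixed tolerance, unconstrained least squares needs essentially quadratic time under SETH, while $L_\infty$ approximation is nearly linear. Unconditionally, for cameras with square pixels, at most $n$ regions admit errors below $1/\sqrt3$ focal lengths, and both numbers are sharp.

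## 1 The projective triangulation problem

We are given $n$ camera matrices of rank 3 and one measured point in each image. Move each image origin to the measured point. Write $A_i$ for the first two rows of the resulting matrix $P_i$, and $c_i^\top$ for the third. The reprojection error of $X\in\mathbb P^3$ is

$$f_i(X)=\frac{\|A_iX\|}{|c_i^\top X|},$$

taken to be infinite on the principal plane $c_i^\top X=0$. Let $F_p(X)$ be the $L_p$ norm of the vector of errors, and let $\mathrm{opt}_p$ be its infimum over all of $\mathbb P^3$. No cheirality constraint is imposed, so $X$ may lie behind some of the cameras.

**Search by regions.** The principal planes divide $\mathbb P^3$ into as many as $\binom n3+n$ regions. Hartley and Schaffalitzky [12] showed that $F_\infty$ has a single minimum in each. Knowing the plane at infinity singles out the region in front of the cameras (see also [2]). Without that knowledge, they proposed to try every region [12, Section 5].

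One region can be handled by cone programming [15, 17], or in linear expected time by quasiconvex programming [4]. The whole search then costs $O(n^4)$. General algorithms for envelopes [1] bring the exponent arbitrarily close to 3.

**Algebraic methods.** The $L_2$ problem is also commonly posed without cheirality [3, 13, 21]. For generic data it has $\frac92n^3-\frac{21}2n^2+8n-4$ complex critical points [18]. Such a count does not bound the running time of an algorithm from below. We know of no earlier superlinear time bound of this kind for either cost. The nearest result is the 3SUM-hardness of covering a rectangle by strips [9], which cannot give more than a quadratic bound.

**Cameras and input.** A *standard view* is a pinhole camera with square pixels and focal length 1, whose measured ray is within $60^\circ$ of the optical axis. Let $\Lambda$ be the line of that ray and $\pi$ the principal plane. For $X\in\mathbb R^3$,

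$$\frac{\operatorname{dist}(X,\Lambda)}{\operatorname{dist}(X,\pi)}\le f(X)\le 2\,\frac{\operatorname{dist}(X,\Lambda)}{\operatorname{dist}(X,\pi)}.\tag{1}$$

Indeed, $f(X)=\|X-X'\|/\operatorname{dist}(X,\pi)$, where $X'\in\Lambda$ has the same signed depth as $X$. The segment $XX'$ meets $\Lambda$ at an angle of at least $30^\circ$.

For computation, the $P_i$ have integer entries of size at most $2^B$, where $B\ge\log_2n$ is given. Fix a constant $\kappa\ge11$. An instance is *regular* if there is a homography $H$, of condition number at most $2^B$, such that every $P_iH$ has condition number at most $\kappa$. The algorithm is not told $H$.

Standard views are regular in any projective frame, once $B$ is large enough to cover the change of frame. To see this, scale the scene so that the centres lie in the unit ball. Each camera is then a product of an image translation of length at most $\sqrt3$, a rotation, and $[I\mid -C]$. Its condition number is at most $(1+\sqrt3)^2\sqrt2<11$.

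**Results.** The table gives the exponent of $n$ in the time needed for approximate minimization when $B=O(\log n)$. Every entry is attained, up to logarithmic factors, by Theorem 4.1. Under SETH, Theorems 3.1 and 5.1 show that no entry above 1 can be lowered.

| Instances | $L_\infty$ | $L_2$ |
|---|---|---|
| Arbitrary cameras | $3$ | $3$ |
| Regular, optimal cost at most $n^\beta$ (rational $0<\beta\le1$) | $1+2\beta$ | $1+2\beta$ |
| Regular, some point has all errors at most a fixed $\sigma\in(0,1)$ | $1$ | $2$ |

## 2 Competing regions

We first ask how many regions can contain a good solution. For errors of ordinary size there is an exact answer.

**Theorem 2.1.** *Suppose that, in some Euclidean frame, the cameras are pinhole cameras with square pixels and focal length at least 1. Then at most $n$ regions contain a point with $F_\infty<1/\sqrt3$. A list of $n$ sign vectors that includes these regions can be found without knowing the frame, using $O(n^2)$ three-camera feasibility tests and $O(n^2)$ further steps. Neither $n$ nor $1/\sqrt3$ can be improved.*

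*Proof.* A region is determined by the signs $s_i=\operatorname{sign}\big((c_1^\top X)(c_i^\top X)\big)$.

For a camera with centre $C$, the finite points with error below $1/\sqrt3$ form a double cone $C\pm\Gamma$. Here $\Gamma$ is the open convex cone over a disc in the image. A segment of length $\ell$ in the image plane subtends an angle of at most $2\arctan(\ell/2)$, so any two vectors of $\Gamma$ make an angle below $60^\circ$. If $X\in C+\Gamma$ and $Y\in C-\Gamma$, then $X-Y\in\Gamma$ by convexity. Hence:

$(*)$ The vectors leading from one half of the double cone to the other make pairwise angles below $60^\circ$.

We claim that, for distinct $i,j>1$, one of the four patterns $(s_i,s_j)$ does not occur among points with $f_1,f_i,f_j<1/\sqrt3$.

Otherwise, take four points realizing the four patterns. The conditions are open, so the points may be taken finite. Let $\chi_1,\chi_i,\chi_j\in\{\pm1\}^4$ record which of the points are in front of each camera. The entrywise product of any two of these vectors has two entries of each sign. Therefore the three cameras partition the four points in three different ways, and their numbers of minus signs have the same parity.

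If the parity is odd, each camera separates a different single point from the rest. By $(*)$, the triangle on these three points has all its angles below $60^\circ$, which is impossible.

If the parity is even, at most one partition is trivial. Label two of the others $\{X_0,X_1\}\mid\{X_2,X_3\}$ and $\{X_0,X_2\}\mid\{X_1,X_3\}$. By $(*)$, the vector $X_3-X_0$ is within $60^\circ$ of both $X_2-X_1$ and $X_1-X_2$. This is also impossible, and the claim follows.

Find a missing pattern for every pair $i,j$. What remains is a constructive case of Sauer's lemma [20]. Suppose we have $k$ distinct candidate sign vectors for the first $k$ cameras. Any two differ in some coordinate $i$. If $(a,b)$ is the missing pattern for $(i,k+1)$, the vector with $s_i=a$ can only be extended by $-b$. Extend it and set it aside. When one vector remains, extend it in both ways. This gives $k+1$ candidates. The step takes $O(k)$ time if we maintain a table with one differing coordinate for each pair of candidates.

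For sharpness of $n$, put the cameras at distinct points of a common optical axis, each measuring that axis. The axis passes through $n$ regions with zero error.

For sharpness of $1/\sqrt3$, take an equilateral triangle $X_1X_2X_3$ centred at the origin. Put camera $i$ at $(1-t)X_i$, with unit focal length and with its axis and measured ray pointing at the origin. The origin and the three vertices lie in four different regions. Their largest error tends to $\tan30^\circ$ as $t\downarrow0$. ∎

**Larger errors.** Let $e=(1,1,1)$ and $n=3r$. At each point $(j+\frac12)e$, $0\le j<r$, place three standard views. Their optical axes are the three coordinate directions, and all of them measure the ray $e$.

By (1), an integer point within $\rho/4$ of the diagonal has $F_\infty\le\rho$. Distinct integer points of $[0,r]^3$ have distinct patterns of depth signs, so at most two share a projective region. Thus, for $1\le\rho\le n$, there can be $\Omega(n\rho^2)$ regions of cost at most $\rho$. Corollary 4.3 shows that this is nearly the maximum for regular instances.

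## 3 A lower bound

The last example has many regions but is easy to solve. We now make its integer points represent truth assignments.

SETH [14] asserts that for every $\eta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$. Assuming it for randomized algorithms extends our bounds to such algorithms.

**Theorem 3.1.** *Assume SETH. Let $0<\beta\le1$ be rational, and let $\eta>0$. There is $\alpha>0$ for which no algorithm solves the following problem in time $O(n^{1+2\beta-\eta})$. Given $n$ standard views rounded to $B=O(\log n)$ bits, forming a regular instance, and a number $\rho\in[n^\alpha,n^\beta]$, distinguish*

$$\mathrm{opt}_2\le\rho\,n^{-\alpha}\qquad\text{from}\qquad \mathrm{opt}_\infty\ge\rho .$$

Since $\mathrm{opt}_\infty\le\mathrm{opt}_2$, this is a lower bound for approximating either cost, even within a small power of $n$.

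Let $\Phi$ be a $k$-CNF formula with $\nu$ variables and no empty or repeated clause. We take $k$ fixed and $\nu$ large. We shall choose positive rational constants $\lambda\ge\mu$ and $\theta$, independent of $k$, with $\lambda+2\mu>1$. Put

$$L=2^{\lceil\lambda\nu\rceil},\qquad m=2^{\lceil\mu\nu\rceil},\qquad h=2^{\lceil\theta\nu\rceil},\qquad \rho=mh .$$

The assignments will occupy a tube of length about $L$ and width about $m$ around the diagonal.

**Clauses as planes.** Encoding assignments by residues goes back to Stockmeyer and Meyer [22]. Chinese remaindering also underlies SETH bounds for geometric problems in slowly growing dimension [5, 19]. The feature used here is that a single linear form, with small coefficients, can read residues from all three coordinates at once.

**Lemma 3.2.** *There is a power of two $U=2^{O(\sqrt\nu)}$, at least three more than the number of clauses, with the following property. In time $2^{O(\sqrt\nu)}$ one can compute, for each clause $j$, a nonzero vector $a_j\in\mathbb Z_{\ge0}^3$ with $\|a_j\|_1\le U$ and a set $S_j\subseteq\mathbb Z$ of period at most $U$. Call $Z\in\mathbb Z^3$ free if $a_j\cdot Z\notin S_j$ for all $j$.*

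1. *If $\Phi$ is unsatisfiable, no point is free.*
2. *If $\Phi$ is satisfiable, some free point has $0\le Z_1<L$ and $Z_2,Z_3\in[Z_1,Z_1+m)$.*

*Proof.* Let $b=\lceil\sqrt\nu\rceil$, and split the variables into $\lceil\nu/b\rceil$ blocks of size at most $b$. Give block $t$ its own prime $q_t\in(2^b,2^{b+1})$. There are enough primes when $\nu$ is large.

Assign each block to a coordinate $l(t)\in\{1,2,3\}$ so that the products of the primes on the three coordinates are at most $L$, $m$ and $m$. This is possible because the coordinates have room for at least $(\lambda+2\mu)\nu/(b+1)-3$ primes, which exceeds the number of blocks.

Every integer point $Z$ now defines an assignment: block $t$ takes the low-order bits of $Z_{l(t)}\bmod q_t$.

Suppose clause $j$ involves the set $T$ of blocks, so that $|T|\le k$. With $e_1,e_2,e_3$ the coordinate vectors, put

$$q=\prod_{t\in T}q_t,\qquad a_j=\sum_{t\in T}\frac q{q_t}\,e_{l(t)} .$$

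For each $t\in T$ we have $a_j\cdot Z\equiv(q/q_t)Z_{l(t)}\pmod{q_t}$, and $q/q_t$ is invertible modulo $q_t$. So $a_j\cdot Z\bmod q$ determines every variable in the clause. Let $S_j$ be the union of the residue classes that falsify it.

A point is free exactly when its assignment satisfies $\Phi$. By the Chinese remainder theorem, any prescribed assignment is obtained by putting the three coordinates in suitable residue classes, with moduli at most $L$, $m$ and $m$. The intervals in part 2 contain representatives of these classes. Finally, $q\le2^{k(b+1)}$ and there are $O(\nu^k)$ clauses, which gives the bounds on $U$ and on the time. ∎

**Planes as cameras.** We next fill the forbidden parts of a cube with closely spaced principal planes.

**Lemma 3.3.** *For every positive integer $R$, one can construct between $R$ and $6U^2Rh$ standard views, whose axes $a$ all satisfy $a\cdot e>0$, with the following properties.*

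1. *If $\Phi$ is unsatisfiable, every $X$ with $\|X\|_\infty\le R$ has $F_\infty(X)\ge2\rho$.*
2. *If $\Phi$ is satisfiable, the point $Z$ of Lemma 3.2 has $F_2(Z)\le24U^2m\sqrt h$.*

*Proof.* For large $\nu$, the number $2U$ divides $h$. Let $\tau$ range over the multiples of $1/h$ in $[-UR,UR]$, and take the planes

$$X_l=\tau\quad\text{when }\operatorname{dist}(\tau,\mathbb Z)\ge\frac1{2U},\qquad l=1,2,3,$$

$$a_j\cdot X=\tau\quad\text{when }\operatorname{dist}(\tau,S_j)\le\frac12 .$$

These form at most $U$ parallel families, with between $R$ and $3U^2Rh$ planes in total.

Let $u=(1,-1,0)$, and let $\Lambda_\pm$ be the two lines $\pm mu+\mathbb Re$. For each plane $a\cdot X=\tau$, place a camera at each of its two intersections with these lines. Both cameras have axis $a$ and measure the ray $e$. Since $a$ is nonnegative, its angle with $e$ has cosine at least $1/\sqrt3$, so the views are standard.

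For part 1, we show that some chosen plane has $|a\cdot X-\tau|\le1/(2h)$. If a coordinate of $X$ is at least $1/(2U)$ from the integers, a coordinate plane will do. Otherwise, the nearest integer point $Z$ satisfies $|a_j\cdot(X-Z)|<1/2$ for all $j$. Since $Z$ is not free, some $a_j\cdot X$ is within $1/2$ of $S_j$, and a plane of that clause will do.

As $\|a\|\ge1$, this plane is within $1/(2h)$ of $X$. One of the lines $\Lambda_\pm$ is at distance at least $m$ from $X$. By (1), one of the plane's two cameras has error at least $2mh$.

For part 2, the point $Z$ is within $3m$ of both lines. By (1), each camera of the plane $a\cdot X=\tau$ has error at most $6mU/|a\cdot Z-\tau|$. The denominator is a multiple of $1/h$, and it is at least $1/(2U)$ because $Z$ is a free integer point. Within one family, therefore,

$$\sum_\tau\frac1{(a\cdot Z-\tau)^2}\le2\sum_{t\ge h/(2U)}\frac{h^2}{t^2}\le8Uh .$$

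Summing over the families and the two lines gives

$$F_2(Z)^2\le2U\cdot36m^2U^2\cdot8Uh=576\,U^4m^2h .\qquad∎$$

**Rounding.** Every view we construct has a rational centre, axis direction and ray direction, each of $O(\nu)$ bits. Choose rational orthogonal directions for its image axes. Each row of its matrix is then a rational vector divided by a square root. We round these square roots to relative accuracy $1/n$ and clear denominators. Centres and principal planes do not move, and each error is multiplied by $1+O(1/n)$. The estimates below leave room for this factor.

*Proof of Theorem 3.1.* We may assume $\eta<2\beta$. Take

$$\mu=\frac\beta{1+2\beta},\qquad\lambda=\frac{\mu+2\theta}\beta .$$

Then $\lambda\ge\mu$ and $\lambda+2\mu=1+2\theta/\beta>1$. Apply Lemma 3.3 with $R=12L$.

To exclude points outside the cube, add views with centre $(-6L,0,0)$, measured ray $e_1$, and axes $(1,t/\rho,0)$ for all integers $|t|\le3\rho/2$. Add also their images under cyclic permutation of the coordinates. These are at most $12\rho$ standard views.

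Suppose $|X_1+6L|\le\frac32|X_2|$. Then one of the new principal planes passes within $|X_2|/(2\rho)$ of $X$, while the corresponding measured line is at least $|X_2|$ away. That view has error at least $2\rho$. (If $X_2=0$, the error is infinite.) So if all the new errors are below $2\rho$, then $\frac32|X_{l+1}|<|X_l|+6L$ for each $l$ modulo 3, which forces $\|X\|_\infty<12L$. Together with Lemma 3.3, this gives $F_\infty\ge2\rho$ at every finite point when $\Phi$ is unsatisfiable. The bound extends to points at infinity by continuity.

If $\Phi$ is satisfiable, the coordinates of $Z$ lie in $[0,2L)$. Thus $Z$ is at least $3L/2$ from each new principal plane and within $3L$ of each new measured line. Each new error is at most 4, so

$$F_2(Z)^2\le576\,U^4m^2h+192\,mh,\qquad\text{and hence}\qquad F_2(Z)\le\frac{25U^2\rho}{\sqrt h}.$$

The number of views satisfies $L\le n\le2^{(\lambda+\theta)\nu+o(\nu)}$, and the construction takes time within the same upper bound. It follows that $\rho\le L^\beta\le n^\beta$, and that the instance is regular with $B=O(\log n)$.

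Now $\lambda+\theta=1/(1+2\beta)+\theta(1+2/\beta)$. Choose $\theta$, depending only on $\beta$ and $\eta$, so small that

$$(1+2\beta-\eta)(\lambda+\theta)<1-\eta/4 .$$

Then $n\le2^\nu$. With $\alpha=\theta/3$, we have $\rho\ge n^\alpha$ and $25U^2/\sqrt h=o(n^{-\alpha})$. An algorithm as in the theorem would therefore solve $k$-SAT in time $O(2^{(1-\eta/4)\nu})$ for every $k$, contradicting SETH. ∎

## 4 A matching algorithm

**Theorem 4.1.** *Let $F$ be $F_2$ or $F_\infty$, let $\mathrm{opt}$ be its infimum, and let $0<\varepsilon\le1/2$. A point $X$ with*

$$F(X)\le(1+\varepsilon)\,\mathrm{opt}+2^{-B}$$

*can be found deterministically*

1. *in time $n\rho^2\operatorname{poly}(B/\varepsilon)$ for regular instances, given $\rho\ge\max(1,\mathrm{opt})$;*
2. *in time $n^3\operatorname{poly}(B/\varepsilon)$ for arbitrary cameras.*

The time bound in part 1 holds even if $\mathrm{opt}>\rho$. By evaluating the returned point, if there is one, the algorithm therefore solves the decision problem of Theorem 3.1.

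We subdivide space until the denominators are nearly constant, as in fractional programming [6, 16]. Finished terms are collected into one polynomial, much as in multipole methods [10]. The factor $\rho^2$ arises because, at resolution $s$, a principal plane needs attention only within distance about $\rho s$ of its camera centre.

**Choosing a frame.** In the regular case, let $Q=HH^\top$, scaled to have largest eigenvalue 1. Consider the convex set of symmetric matrices $Q'$ satisfying

$$\tfrac12\,4^{-B}I\preceq Q'\preceq2I,\qquad P_iQ'P_i^\top\succeq\frac{\operatorname{tr}(P_iQ'P_i^\top)}{9\kappa^2}\,I\quad\text{for all }i .$$

It contains every $Q'$ with $\frac12Q\preceq Q'\preceq\frac32Q$, and hence a ball of radius $2^{-O(B)}$. The dimension is 10, so the ellipsoid method [11] finds a member in time $n\operatorname{poly}(B)$. This matrix serves as a rough substitute for the absolute quadric [23].

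A scaled and rounded Cholesky factor gives an $O(B)$-bit matrix $H'$ with $Q'\preceq H'H'^\top\preceq4Q'$. Every $P_iH'$ then has condition number at most $6\kappa$. We work in this frame and transform the answer back at the end.

**Depths.** Scale each camera so that $\|c_i\|_1=1$. Write $d_i(X)=|c_i^\top X|$, and let $C_i\subset\mathbb R^4$ be the null line of $P_i$. Let $\omega\le1$ be a lower bound on the smallest singular values of the cameras. We may take $\omega=1/(12\kappa)$ in the regular case and $\omega=2^{-O(B)}$ in general. Since $\|P_iX\|\le d_i(X)(1+f_i(X))$,

$$\omega\operatorname{dist}(X,C_i)\le d_i(X)\,\big(1+f_i(X)\big).\tag{2}$$

The next lemma tells us when the subdivision may stop.

**Lemma 4.2.** *For $X$ with $F_\infty(X)\le2^{O(B)}$, there is a point $Y$ in the same region such that $\|Y\|_\infty=1$ and*

$$d_i(Y)\ge\delta,\qquad f_i(Y)\le f_i(X)+2^{-3B}\qquad\text{for all }i .$$

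*Here $\delta=2^{-O(B)}$ does not depend on $X$.*

*Proof.* Take $\|X\|_2=1$, and let $t=2^{-O(B)}$ be small. If $X$ is at least $t$ from every $C_i$, then (2) bounds the depths from below, and we take $Y=X$.

Otherwise write $X=V+W$, where $V$ lies on a null line $C$, $W\perp C$, and $0<\|W\|<t$. Put $Y=V+tW/\|W\|$. Cameras with null line $C$ have the same error and depth sign at $Y$ as at $X$, and (2) bounds their depths at $Y$ from below.

Distinct null lines are spanned by integer vectors of $O(B)$ bits, so they make angles of at least $2^{-O(B)}$. For small $t$, inequality (2) shows that every other camera has $d_i(X)\ge\gamma$, where $\gamma=2^{-O(B)}$ does not depend on $t$. Take $t\le\gamma/2$. Since $\|Y-X\|\le t$, these cameras keep their depth signs, and

$$d_i(Y)\ge\gamma/2,\qquad f_i(Y)\le f_i(X)+2t\,\big(f_i(X)+\|A_i\|\big)/\gamma .$$

Choose $t$ so that the last term is at most $2^{-3B}$. In either case, rescaling $Y$ changes the depths by only a constant factor. ∎

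*Proof of Theorem 4.1.* For $F_2$ put $p=2$. For $F_\infty$ put $p=2\lceil\varepsilon^{-1}\ln n\rceil$, so that $F_\infty\le F_p\le(1+\varepsilon)F_\infty$.

One of the points $(1,t,t^2,t^3)$, $t=0,\dots,3n$, lies on no principal plane, so $\mathrm{opt}\le2^{O(B)}$. By Lemma 4.2 there is a point $Y$ with all depths at least $\delta$ and with $F(Y)\le\mathrm{opt}+O(2^{-2B})$. Up to sign, $Y$ lies in one of the four cubes $\{X:X_l=1,\ \|X\|_\infty=1\}$.

We shall produce convex cells, one of which contains $Y$. On each cell, every $d_i$ will be within a factor $1\pm\varepsilon$ of a constant $\hat d_i$. We shall also compute the coefficients of

$$g(X)=\sum_i\big(\|A_iX\|/\hat d_i\big)^p .$$

This is a convex polynomial with $O(p^3)$ coefficients, and $g^{1/p}$ is within a factor $1\pm\varepsilon$ of $F_p$ on the cell. To keep the coefficients short, round the entries of $A_i/\hat d_i$ to multiples of $2^{-3B}$. This changes $g^{1/p}$ by $O(2^{-2B})$.

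The ellipsoid method minimizes $g$ on a cell to accuracy $2^{-2Bp}$, in time $\operatorname{poly}(B/\varepsilon)$ per facet. The best point over all cells has cost at most $(1+O(\varepsilon))\,\mathrm{opt}+O(2^{-2B})$. Adjusting $\varepsilon$ and $B$ by constants gives the stated accuracy. It remains to construct the cells.

*Part 1.* We may assume $F_\infty(Y)\le2\rho$. Put $D=8\rho/(\varepsilon\omega)$. Each cube carries a polynomial and a list of *open* cameras. For the four initial cubes, the polynomial is zero and all cameras are open. A cube with centre $Z$ and half-side $s$ is processed as follows.

1. Close every open camera with $d_i(Z)\ge s/\varepsilon$. That is, set $\hat d_i=d_i(Z)$ and add its term to the polynomial.
2. If no camera remains open, output the cube as a cell.
3. Otherwise, discard the cube if $s<\varepsilon\delta/2$, or if $\operatorname{dist}(Z,C_i)>Ds$ for some open camera.
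4. If the cube is not discarded, split it into eight cubes, which inherit its polynomial and its list.

On the cube, $|d_i(X)-d_i(Z)|\le s$. Hence closed cameras have the required accuracy there, and open cameras have $d_i\le2s/\varepsilon$ throughout.

Suppose the cube contains $Y$ and camera $i$ remains open. Then $\delta\le2s/\varepsilon$, and (2) gives

$$\operatorname{dist}(Z,C_i)\le2s+\frac{2s(1+2\rho)}{\varepsilon\omega}\le Ds .$$

So a cube containing $Y$ is never discarded.

To bound the work, fix $i$ and $s$, and count the cubes $K$ of half-side $s$ that are split with camera $i$ open. The solids $\{tX:X\in K,\ \frac12\le t\le1\}$ have disjoint interiors, and each has four-dimensional volume $\Theta(s^3)$. All of them lie in

$$\{X:\ \|X\|\le2,\quad |c_i^\top X|\le2s/\varepsilon,\quad \operatorname{dist}(X,C_i)\le(D+2)s\}.$$

Since $c_i\perp C_i$ and $\|c_i\|_2\ge\frac12$, this set has volume $O(D^2s^3/\varepsilon)$. There are therefore $O(D^2/\varepsilon)$ such cubes.

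There are $O(B+\log(1/\varepsilon))$ values of $s$. The total length of all lists, and so also the number of cubes, is

$$O\big(n\rho^2\varepsilon^{-3}(B+\log(1/\varepsilon))\big).\tag{3}$$

Each list entry and each cube costs $\operatorname{poly}(B/\varepsilon)$ time, which proves part 1.

*Part 2.* Cut the four cubes by the planes $c_i^\top X=\pm\frac\delta2(1+\varepsilon)^j$, for $j\ge0$ up to depth 1. There are $N=O(nB/\varepsilon)$ such planes. Their arrangement has $O(N^3)$ faces and can be built in $O(N^3)$ operations [7].

Walk along a spanning tree of adjacent cells. Maintain the number of cameras with depth below $\delta/2$, and the polynomial $g$ of the remaining cameras, taking $\hat d_i$ to be the level just below $d_i$. The change on crossing a plane does not depend on where it is crossed. It can therefore be computed once for each distinct plane, and each step of the walk takes $\operatorname{poly}(B/\varepsilon)$ time. Output the closed cells in which the count is zero. One of them contains $Y$. ∎

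**Corollary 4.3.** *In a regular instance with $1\le\rho\le n$, at most $O(n\rho^2B)$ regions contain a point with $F_\infty\le\rho$.*

*Proof.* Run the subdivision of part 1 with $\varepsilon=1/2$. By Lemma 4.2, each such region contains a point with $F_\infty\le2\rho$ and all depths at least $\delta$. That point lies in an output cell. No output cell meets a principal plane, so (3) bounds the number of regions. ∎

## 5 $L_\infty$ versus $L_2$ on accurate data

One may object that the instances of Theorem 3.1 have very large errors. For $L_\infty$ and regular cameras, Theorem 4.1 shows that this is unavoidable. Least squares behaves differently. Small errors in $n$ images add up to a cost of order $\sqrt n$, and a competing point can spend that amount on a few images.

**Theorem 5.1.** *Assume SETH, and fix a rational $\sigma\in(0,1)$ and $\eta>0$. There is $\alpha>0$ such that $\mathrm{opt}_2$ cannot be approximated within a factor $n^\alpha$ in time $O(n^{2-\eta})$. This holds even for regular instances of standard views, rounded to $O(\log n)$ bits, in which some point in front of all the cameras has every error at most $\sigma$.*

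*Proof.* Assume $\eta<1$. Take $\mu=\frac14$ and $\lambda=\frac12+\theta$, and apply Lemma 3.3 with $R=hL$. Add $N=\lceil36\rho^2/\sigma^2\rceil$ copies of each of two standard views. Their centres are $-R(e\pm\sigma u)$, their axes are $e$, and their measured rays pass through the origin.

Write $X=te+w$ with $w\perp e$. The error vectors in these two views are $(w\mp\sigma tu)/(\sqrt3\,(t+R))$. Their squared lengths sum to

$$E(X)=\frac{2\,(\|w\|^2+2\sigma^2t^2)}{3\,(t+R)^2}.$$

For $X=te$ and $t\to+\infty$, both errors tend to $\sigma\sqrt{2/3}$. By (1), the errors in the views of Lemma 3.3 tend to zero. For large $t$, the point $te$ is therefore in front of every camera and has all its errors below $\sigma$.

If $\|X\|_\infty>R$, then $|t+R|\le2\|X\|$ and $\|w\|^2+2\sigma^2t^2\ge\frac23\sigma^2\|X\|^2$. Thus $E(X)\ge\sigma^2/9$, and $F_2(X)\ge2\rho$. With Lemma 3.3, this gives $\mathrm{opt}_2\ge2\rho$ when $\Phi$ is unsatisfiable.

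If $\Phi$ is satisfiable, the point $Z$ has $t\ge0$ and $\|Z\|^2\le12L^2$, so $E(Z)\le8/h^2$. The added views contribute only $O(m^2)$ to $F_2(Z)^2$. Again $F_2(Z)\le25U^2\rho/\sqrt h$ for large $\nu$.

The number of views is at least $L$, and at most

$$O(U^2h^2L+m^2h^2)=2^{(1/2+3\theta)\nu+o(\nu)} .$$

Choose $\theta$ with $(2-\eta)(\frac12+3\theta)<1-\eta/4$. The costs in the two cases differ by a factor greater than $n^{\theta/3}$. With $\alpha=\theta/6$, the supposed algorithm would solve $k$-SAT in time $O(2^{(1-\eta/4)\nu})$ for every $k$. ∎

Whenever some point has all errors at most $\sigma<1$, we have $\mathrm{opt}_\infty\le1$ and $\mathrm{opt}_2\le\sqrt n$. For regular instances, Theorem 4.1 then gives nearly linear time for $L_\infty$ and nearly quadratic time for $L_2$. Its additive term does not affect the comparison, since the thresholds in the reduction tend to infinity.

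The low-cost points $Z$ in the reduction lie behind some of the cameras. The theorem concerns the unconstrained least-squares problem, and gives no lower bound when cheirality is imposed.

## 6 Conclusions

Under SETH, no method for projective triangulation is polynomially faster, in the worst case, than spending constant time on each region counted in [12]. This holds for both costs, even for coarse approximation. For regular cameras and $1\le\rho\le n$, the quantity $n\rho^2$ governs both the number of competing regions and the running time. For cameras with square pixels and errors below $1/\sqrt3$ focal lengths, only $n$ regions need to be examined.

Our algorithms have not been implemented, and their dependence on $B$ and $\varepsilon$ has not been optimized. The complexity of *exact* $L_\infty$ minimization on accurate data remains open. Theorem 2.1 reduces it to $n$ quasiconvex programs, and we do not know how much work these can share.
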